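# A complexity dichotomy for sums of merit functions over the generalized Stiefel manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximization of $\frac1p\sum_{r=1}^p\varphi(x_r^\top A_1x_r,\dots,x_r^\top A_kx_r)$ subject to $X^\top MX=I_p$, where $\varphi$ is a fixed merit function and $x_r$ is the $r$-th column of $X$. Generalized canonical correlation analysis (GCCA) has this form, and the available algorithms guarantee only stationarity. We determine, for every twice continuously differentiable $\varphi$, whether the global optimum can be approximated. If $\varphi$ is concave, every second-order stationary point is $O(p^{-1/2})$-optimal and there is an approximation scheme. If $\varphi$ depends on a single linear form, there is also an approximation scheme. For every other $\varphi$, approximation within some fixed additive constant is NP-hard. We also show that GCCA with the Huber, square or absolute value merit function is approximable for two views and hard for three.

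## 1 Introduction

This paper concerns the problem

$$
\mathrm{OPT}:=\max_{X\in\mathbb R^{n\times p}}\ f(X):=\frac1p\sum_{r=1}^p\varphi\big(x_r^\top A_1x_r,\dots,x_r^\top A_kx_r\big)\qquad\text{s.t.}\quad X^\top MX=I_p. \tag{P}
$$

We work under the following conventions.

**Assumption 1.1.**

1. The integer $k$, the continuous function $\varphi:\mathbb R^k\to\mathbb R$ and a bound $\Lambda>0$ are fixed.
2. The input consists of an integer $p\le n$ and rational symmetric $n\times n$ matrices $M\succ0$, $A_1,\dots,A_k$ with $\sum_i(M^{-1/2}A_iM^{-1/2})^2\preceq\Lambda^2I$.

Problem (P) contains the generalized eigenvalue problem, partial joint diagonalization, and discriminant analysis with a sum of Rayleigh quotients. Our starting point is the following model, which motivates the work of Jiang, Xiao and Liu [10].

**Example 1.2 (GCCA).** Let $\theta_1,\dots,\theta_m$ be random vectors, called views. Put $C_{ij}=\mathbb E[\theta_i\theta_j^\top]$ and $M=\operatorname{Diag}(C_{11},\dots,C_{mm})$, and split each column of $X$ into corresponding blocks. The model is

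$$
\max_{X^\top MX=I_p}\ \frac1p\sum_{r=1}^p\sum_{i\ne j}c_{ij}\,g\big(x_r^{[i]\top}C_{ij}\,x_r^{[j]}\big). \tag{GCCA}
$$

The choices of $g$ discussed in [10] are the identity, the absolute value and the Huber function. For fixed $m$, $c_{ij}$ and $g$, this is a case of (P).

### 1.1 Related works

The landing method [18] and the penalty function of [10] handle the constraint of (P) when $M$ is available only through samples. Their guarantees concern stationary points.

Global solutions are known in special cases. Linear $\varphi$ is solved by Fan's theorem [6], and the Schur–Horn theorem [9] describes the values attainable by one quadratic form. For fixed $p$, algorithms for a fixed number of quadratic constraints apply [3]. A concave function of several traces has a nearly tight semidefinite relaxation [17]. Sums of heterogeneous quadratic forms are studied in [4, 7].

On the negative side, Lai, Lim and Tang [11] prove hardness for general quadratic objectives on the Stiefel manifold, and [16] delimits polynomial and NP-hard regimes for such problems. Shu [15] proves that the unbalanced Procrustes problem is NP-hard. Rupnik et al. [14] prove NP-hardness of multiset CCA with one constraint per view and an unbounded number of views.

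None of these results classifies (P), where all columns have the same payoff and that payoff involves only a fixed number of matrices.

### 1.2 Motivation

The penalty function of [10] has the same second-order stationary points as the constrained problem. It is then natural to ask for which merit functions such points are nearly optimal, and for which ones any efficient method can approach the optimum. The experiments in [10] use two and three views. We will see that, for the Huber function, these two settings lie on opposite sides of the answer.

### 1.3 Contributions

Call $\varphi$ a *ridge function* if $\varphi(q)=g(\nu^\top q)$ for some $\nu\in\mathbb R^k$ and some function $g$. The terms *approximable* and *hard* are defined in Section 2.2.

**Theorem 1.3.** *Let $\varphi\in C^2(\mathbb R^k)$.*

1. *If $\varphi$ is concave, it is approximable, and every second-order stationary point of (P) has value at least $\mathrm{OPT}-O(p^{-1/2})$, uniformly in $n$.*
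2. *If $\varphi$ is a ridge function, it is approximable.*
3. *In every other case, $\varphi$ is hard.*

*Thus, unless $\mathrm P=\mathrm{NP}$, $\varphi$ is approximable if and only if it is concave or a ridge function.*

Hardness can be read off from the gradient and Hessian of $\varphi$ at one point (Theorem 4.8). We also settle the structured problem (GCCA) with two and three views for all the merit functions of Example 1.2 (Theorem 5.1).

Several ideas come from elsewhere. The first statement is analogous to the bound on local maxima in [13]. A spectral gap for conjugation is the defining property of quantum expanders [1]. Classifying problems by perturbative gadgets follows the spirit of [5], and Lemma 4.9 adapts the cylinder argument of [8].

### 1.4 Organization

Section 2 gives definitions and quoted results. Section 3 treats the approximable cases, and Section 4 proves hardness in all the others. Section 5 treats GCCA, and Section 6 concludes.

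## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\|\cdot\|_*$ for the nuclear norm. A *contraction* is a symmetric matrix of spectral norm at most one. Projectors are orthogonal projectors, and $[Y,Z]=YZ-ZY$. A matrix error $O(\cdot)$ is measured in Frobenius norm. Implied constants never depend on the input.

The substitution $X\mapsto M^{1/2}X$ preserves values and stationarity, so we take $M=I$. Put $q(x,y)=(x^\top A_iy)_{i\le k}$, $q(x)=q(x,x)$ and $A(\nu)=\sum_i\nu_iA_i$. For a unit vector $x$ and orthonormal vectors $y_j$, Assumption 1.1 gives

$$
\sum_j\|q(x,y_j)\|^2\le\Lambda^2,\qquad \|A(\nu)\|_2\le\Lambda\|\nu\|. \tag{1}
$$

### 2.2 Optimality and complexity notions

**Definition 2.1.** A feasible $X$ is *second-order stationary* if, along every smooth feasible curve through $X$, the first derivative of $f$ at $X$ vanishes and the second is nonpositive.

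**Definition 2.2.** The function $\varphi$ is *approximable* if, for all fixed $\Lambda,\varepsilon>0$, a polynomial-time algorithm computes $\mathrm{OPT}$ within $\varepsilon$. It is *hard* if, for some $\Lambda,\delta>0$, it is NP-hard to distinguish $\mathrm{OPT}\ge\gamma+\delta$ from $\mathrm{OPT}\le\gamma$, given an instance and a rational $\gamma$.

For fixed $\varepsilon$, an algorithm needs only a finite table of approximate values of $\varphi$. In our reductions, fixed real constants enter as coefficients of finitely many bounded matrices. Square roots and eigenvalues can be computed to any fixed accuracy in polynomial time. Since $\varphi$ is uniformly continuous on bounded sets, rounding changes $\mathrm{OPT}$ by an arbitrarily small constant. We therefore omit rounding.

We use the following published results.

**Fact 2.3 ([9]).** If a symmetric $B$ has eigenvalue vector $\lambda$, the diagonals of the matrices $O^\top BO$, with $O$ orthogonal, are exactly the vectors $\Theta\lambda$, with $\Theta$ doubly stochastic.

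**Fact 2.4 ([3]).** Given a fixed number of quadratic inequalities, one of them strictly convex, one can in polynomial time either prove infeasibility or find a point violating each by at most $\varepsilon$.

**Fact 2.5 ([2]).** There is $\delta_0>0$ for which the following is NP-hard. Given a graph on a vertex set $V$ with maximum degree at most three and an integer $\kappa$, distinguish $\operatorname{maxcut}\ge\kappa+\delta_0|V|$ from $\operatorname{maxcut}\le\kappa$.

**Fact 2.6 (Selberg's theorem; see [12, Section 4.4]).** For primes $\ell$, the Cayley graphs of $\mathrm{SL}_2(\mathbb F_\ell)$ generated by $s_1=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and $s_2=\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$ are expanders. Equivalently, in every orthogonal representation, a vector $z$ and its group average $\bar z$ satisfy $\|z-\bar z\|\le C(\|s_1z-z\|+\|s_2z-z\|)$, with $C$ absolute.

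## 3 Approximable merit functions

### 3.1 Stationary points for concave functions

In this subsection $\varphi$ is concave and $C^2$, and $L:=\max_{\|q\|\le\Lambda}\|\nabla^2\varphi(q)\|_2$. For a feasible $X$, write $q_r=q(x_r)$ and $\nu_r=\nabla\varphi(q_r)$, with means $\bar q$ and $\bar\nu$. We first show that second-order stationarity makes the $\nu_r$ nearly equal.

**Lemma 3.1.** *If $X$ is second-order stationary, then*

$$
\sum_r\nu_r^\top(\bar q-q_r)\le2L\Lambda^2,\qquad\sum_r\|\nu_r-\bar\nu\|^2\le2L^2\Lambda^2 .
$$

*Proof.* Rotate the pair $(x_r,x_s)$ by an angle $t$. Then $q_r$ changes by $2t\,q(x_r,x_s)+t^2(q_s-q_r)+O(t^3)$, and $q_s$ changes by the opposite amount. The coefficient of $t^2$ in $pf$ is nonpositive, so

$$
-(\nu_r-\nu_s)^\top(q_r-q_s)\le4L\|q(x_r,x_s)\|^2 .
$$

Summing over ordered pairs and using (1) gives $2p\sum_r\nu_r^\top(\bar q-q_r)\le4L\Lambda^2p$.

Next, $\nu_r-\nu_s=\bar H(q_r-q_s)$ for an averaged Hessian with $-LI\preceq\bar H\preceq0$. Hence $\|\nu_r-\nu_s\|^2\le-L(\nu_r-\nu_s)^\top(q_r-q_s)$. Summing again gives the second bound. ∎

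Consider the relaxation

$$
\mathrm{REL}:=\max\Big\{\varphi\big(\tfrac1p(\operatorname{tr}A_iP^*)_{i\le k}\big):\ 0\preceq P^*\preceq I,\ \operatorname{tr}P^*=p\Big\}.
$$

Jensen's inequality gives $\mathrm{OPT}\le\mathrm{REL}$.

**Theorem 3.2.** *Every second-order stationary point satisfies $f(X)\ge\mathrm{REL}-9L\Lambda^2/\sqrt p$.*

*Proof.* Put $P=XX^\top$, $B=A(\bar\nu)$, $\Gamma=[A(\nu_1)x_1,\dots,A(\nu_p)x_p]$ and $\epsilon=\sqrt2L\Lambda^2$. Lemma 3.1 and (1) give $\|\Gamma-BX\|\le\epsilon$. First-order stationarity gives $(I-P)\Gamma=0$. Therefore $B':=PBP+(I-P)B(I-P)$ satisfies $\|B-B'\|\le\sqrt2\epsilon$.

Let $Y\in\mathbb R^{n\times j}$ and $C\in\mathbb R^{p\times j}$ have orthonormal columns, with $X^\top Y=0$ and $j\ge1$. Write $c_r=C^\top e_r$. The curve $X+YC^\top\sin t+XCC^\top(\cos t-1)$ is feasible. Its second-order condition implies

$$
\sum_r(Yc_r)^\top A(\nu_r)Yc_r-\langle\Gamma,XCC^\top\rangle\le2L\sum_r\|q(x_r,Yc_r)\|^2 .
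$$

Replacing every $A(\nu_r)$ by $B$, also within $\Gamma$, changes each of the two terms on the left by at most $\epsilon\sqrt j$. For the first term this uses $\sum_r\|c_r\|^4\le j$.

Now replace $Y$ by $YO$ and average over Haar orthogonal $O$. By (1), the right side averages to at most $2L\sum_r\Lambda^2\|c_r\|^2/j=2L\Lambda^2$. Thus

$$
\operatorname{tr}(Y^\top BY)-\operatorname{tr}\big((XC)^\top BXC\big)\le2\epsilon\sqrt p+2L\Lambda^2 . \tag{2}
$$

Since $B'$ commutes with $P$, a top $p$-dimensional eigenspace of $B'$ arises from the range of $P$ by exchanging some eigenvectors $XC$ for eigenvectors $Y$. By Fan's theorem and (2), every feasible $P^*$ satisfies

$$
\operatorname{tr}B(P^*-P)\le(2+\sqrt2)\epsilon\sqrt p+2L\Lambda^2 .
$$

Finally, with $q^*=\frac1p(\operatorname{tr}A_iP^*)_i$,

$$
p\varphi(q^*)\overset{(i)}\le\sum_r\big[\varphi(q_r)+\nu_r^\top(q^*-q_r)\big]
=pf(X)+\sum_r\nu_r^\top(\bar q-q_r)+\operatorname{tr}B(P^*-P)\overset{(ii)}\le pf(X)+9L\Lambda^2\sqrt p,
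$$

where (i) is concavity and (ii) uses Lemma 3.1 and the preceding bound. ∎

### 3.2 Approximation schemes

**Theorem 3.3.** *Concave $C^2$ functions and continuous ridge functions are approximable.*

*Proof.* Fix $\Lambda$ and $\varepsilon$, and first let $\varphi$ be concave. A global maximizer is second-order stationary. By Theorem 3.2, $\mathrm{REL}$ is within $\varepsilon/2$ of $\mathrm{OPT}$ once $p$ exceeds a constant $p_0$. Approximating $\varphi$ by a minimum of finitely many affine functions turns $\mathrm{REL}$ into a semidefinite program over an explicit bounded set, which is solvable to fixed accuracy in polynomial time.

For $p\le p_0$, cover $[-\Lambda,\Lambda]^k$ by finitely many small cubes. For each assignment of cubes to columns, apply Fact 2.4 to the conditions $X^\top X=I$, $\|X\|^2\le p+1$, and $q(x_r)$ in its assigned cube. The polar factor of a nearly feasible solution is feasible and has nearly the same $q(x_r)$. The best accepted assignment therefore approximates $\mathrm{OPT}$.

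Now let $\varphi(q)=g(\nu^\top q)$. Divide $[-\Lambda\|\nu\|,\Lambda\|\nu\|]$ into a constant number of intervals, on each of which $g$ varies by at most $\varepsilon/2$. There are polynomially many ways to prescribe how many of the $p$ numbers $x_r^\top A(\nu)x_r$ fall in each interval. By Fact 2.3, a linear program tests each prescription. ∎

## 4 Hard merit functions

The main difficulty is to encode a graph in a fixed number of bounded matrices while keeping a gap proportional to the dimension. Sections 4.1 and 4.2 do this for the payoff $\max(a,b)$. Section 4.3 transfers the gap to two local models, and Section 4.4 shows that one of them always applies.

### 4.1 A commutator problem

Let $|V|\ge2$ be a power of two. Choose a prime $\ell$ with $|V|<\ell<2|V|$, and put $N=\ell+1$. We define three orthogonal matrices on $\mathbb R^N\otimes\mathbb R^V$.

- For $j=1,2$, let $U_j=T_j\otimes I$, where $T_j$ is the permutation matrix of $s_j$ on the projective line over $\mathbb F_\ell$.
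- Let $U_3$ be diagonal with entry $h_v(i)$ at $(i,v)$. Here $h_v\in\{\pm1\}^N$ is row $v$ of the Sylvester–Hadamard matrix of order $|V|$, padded with ones.

A matrix that nearly commutes with these three is nearly a labelling of $V$.

**Lemma 4.1.** *For every contraction $Z$ there is $z\in[-1,1]^V$ such that*

$$
Z=I\otimes\operatorname{Diag}(z)+O\Big(\sum_{j\le3}\|[Z,U_j]\|+\sqrt{|V|}\Big).
$$

*Proof.* Apply Fact 2.6 to the action by conjugation. The average $\bar Z$ is a contraction within $O(\|[Z,U_1]\|+\|[Z,U_2]\|)$ of $Z$.

The group is doubly transitive on the projective line. Hence $\bar Z=(I-\Pi)\otimes Y+\Pi\otimes Y'$, where $\Pi$ projects onto the constants and $Y,Y'$ are contractions. In particular $\|\bar Z-I\otimes Y\|\le2\sqrt{|V|}$.

Distinct Hadamard rows differ in $|V|/2$ positions, so

$$
\|[I\otimes Y,U_3]\|^2=2|V|\sum_{u\ne v}Y_{uv}^2\ \ge\ \|I\otimes(Y-\operatorname{Diag}(z))\|^2,
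$$

where $z$ is the diagonal of $Y$. The triangle inequality finishes the proof. ∎

For symmetric $F$ and $H$, put $\Delta(Z)=\|[Z,F]\|^2-\|[Z,H]\|^2$.

**Proposition 4.2.** *There is $\delta_1>0$ for which the following is NP-hard. Given symmetric $D\times D$ matrices $F,H$ of spectral norm at most $1/2$ and a number $w_0$, distinguish:*

- *YES: some symmetric orthogonal $Z$ has $\Delta(Z)\ge w_0+\delta_1D$;*
- *NO: every contraction $Z$ has $\Delta(Z)\le w_0$.*

*Proof.* Take a graph from Fact 2.5. By taking disjoint copies, adding isolated vertices and halving $\delta_0$, we may assume that $|V|$ is a large power of two. Split the edges greedily into five matchings. Let $U_4,\dots,U_8$ be $I\otimes$ the corresponding permutation matrices, and put $D_0=N|V|$.

**Construction.** The matrix $F$ has $11\times11$ blocks of size $D_0$, indexed by $a,b,0,1,\dots,8$. For a constant $K\ge1$, its nonzero blocks are the following and their transposes:

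- $KI$ at $(0,a)$ and $(a,b)$, at $(b,j)$ for $j=1,2,3$, and at $(a,j)$ for $j=4,\dots,8$;
- $KU_j$ at $(j,0)$ for $j=1,2,3$;
- $U_j$ at $(j,0)$ for $j=4,\dots,8$.

Call the thirteen positions in the first two groups *heavy*. Let $H=K'\operatorname{Diag}(1,\dots,11)\otimes I$, where $K'$ is another constant.

**The YES case.** Let $z\in\{\pm1\}^V$ be a maximum cut and $Z^*=I\otimes\operatorname{Diag}(z)$. Take $Z$ block diagonal, with $-Z^*$ in blocks $a,1,2,3$ and $Z^*$ elsewhere. Then $[Z,H]=0$, and $Z^*$ commutes with $U_1,U_2,U_3$. Therefore

$$
\Delta(Z)=104K^2D_0+16N\operatorname{maxcut}.
$$

**The NO case.** First let $Z$ be a block diagonal contraction. At a heavy position $(i,j)$ with block $KU$, the parallelogram law gives

$$
\|Z_iU-UZ_j\|^2\le4D_0-\|Z_iU+UZ_j\|^2 .
$$

Let $e^2$ be the sum of the thirteen subtracted terms. The identity blocks give $Z_j=-Z_0+O(e)$ for $1\le j\le3$ and $Z_j=Z_0+O(e)$ for $j\ge4$. The other heavy blocks then give $[Z_0,U_j]=O(e)$ for $j\le3$.

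By Lemma 4.1, $Z_0=I\otimes\operatorname{Diag}(z)+O(e+\sqrt{|V|})$ with $z\in[-1,1]^V$. Convexity gives $\sum_{uv\text{ an edge}}(z_u-z_v)^2\le4\operatorname{maxcut}$. Consequently,

$$
\begin{aligned}
\|[Z,F]\|^2&\le104K^2D_0-2K^2e^2+16N\operatorname{maxcut}+O\big((e+\sqrt{|V|})\sqrt{D_0}\big)\\
&\le104K^2D_0+16N\operatorname{maxcut}+O(K^{-2}+N^{-1/2})D_0 .
\end{aligned}
$$

For a general contraction $Z$, its block diagonal part $Z'$ is a contraction, and

$$
\Delta(Z)\le\|[Z',F]\|^2+O(K^2)\sqrt{D_0}\,\|Z-Z'\|-K'^2\|Z-Z'\|^2\le\|[Z',F]\|^2+O(K^4/K'^2)D_0 .
$$

Choose $K$ and then $K'$ so that, for large $N$, the errors total at most $8\delta_0D_0$. The two cases of Fact 2.5 differ by $16\delta_0D_0$ in the main term. Dividing $F$ and $H$ by a common constant completes the reduction. ∎

### 4.2 Two quadratic forms

For contractions $L_1,L_2$ and matrices $R_1,R_2\succeq0$, write

$$
\mathcal V(R_1,R_2)=\operatorname{tr}(L_1R_1)+\operatorname{tr}(L_2R_2).
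$$

An *orthogonal pair* consists of projectors $P_1,P_2$ with $P_1P_2=0$.

**Proposition 4.3.** *There is $\delta_2>0$ for which the following is NP-hard. Given contractions $L_1,L_2$ of even order $d$ and a number $w$, distinguish:*

- *YES: some orthogonal pair of total rank $d/2$ has $\mathcal V\ge w+\delta_2d$;*
- *NO: every orthogonal pair, of any ranks, has $\mathcal V\le w$.*

*Proof.* Start from Proposition 4.2, and put $d=2D$, $E=2I+H-F$ and $G=H+F$. Note that $I\preceq E\preceq3I$. For a small constant $\eta\le1/2$, let $\Theta=(I+\eta G)/2$ and

$$
W_1=\begin{pmatrix}I\\0\end{pmatrix},\qquad W_2=\begin{pmatrix}\Theta\\(I-\Theta^2)^{1/2}\end{pmatrix},\qquad L_a=\eta^2W_aEW_a^\top-(I-W_aW_a^\top).
$$

The $W_a$ are isometries with $W_1^\top W_2=\Theta$. Implied constants below do not depend on $\eta$.

For an orthogonal pair, define

$$
Q_a=W_a^\top P_aW_a,\qquad S=Q_1+Q_2,\qquad \tau=\sum_a\|(I-W_aW_a^\top)P_a\|^2 .
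$$

Then $\mathcal V=\eta^2\operatorname{tr}(ES)-\tau$ and $P_a=W_aQ_aW_a^\top+O(\sqrt\tau)$. The relations $P_a^2=P_a$ and $P_1P_2=0$ give

$$
Q_a^2=Q_a+O(\sqrt\tau),\qquad Q_1Q_2=-\eta Q_1GQ_2+O(\sqrt\tau).
$$

Use the identities $S-I=(S^2-S)-(S-I)^2$ and $Q_2=(I-Q_1)+(S-I)$. They yield

$$
\operatorname{tr}E(S-I)=-2\eta\operatorname{tr}\big(EQ_1G(I-Q_1)\big)-\operatorname{tr}E(S-I)^2+O\big(\eta\sqrt D\|S-I\|+\sqrt{\tau D}\big).
$$

For any symmetric $Q$,

$$
2\operatorname{tr}(EQ^2G)-2\operatorname{tr}(EQGQ)=\langle[Q,E],[Q,G]\rangle=-\tfrac14\Delta(2Q-I).
$$

Hence

$$
\operatorname{tr}(ES)=\operatorname{tr}E+\tfrac\eta4\Delta(2Q_1-I)-\operatorname{tr}E(S-I)^2+O\big(\eta\sqrt D\|S-I\|+\sqrt{\tau D}\big). \tag{3}
$$

In the NO case, $2Q_1-I$ is a contraction. Use $E\succeq I$ in (3) and maximize over $\|S-I\|$ and $\tau$. This gives

$$
\mathcal V\le\eta^2\operatorname{tr}E+\tfrac14\eta^3w_0+O(\eta^4D).
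$$

In the YES case, take $Q_1=(I+Z)/2$, and let $Q_2$ project onto the orthogonal complement of $\Theta\operatorname{range}(Q_1)$. Then $P_a=W_aQ_aW_a^\top$ is an orthogonal pair of total rank $D$, with $\tau=0$ and $\|S-I\|_2=O(\eta)$. By (3),

$$
\mathcal V\ge\eta^2\operatorname{tr}E+\tfrac14\eta^3(w_0+\delta_1D)-O(\eta^4D).
$$

A small enough $\eta$ leaves a gap proportional to $d$. ∎

From now on, YES and NO refer to Proposition 4.3, and $L_\pm:=(L_1\pm L_2)/2$. In the NO case $w\ge0$, as the zero pair shows. The next lemma says that the NO bound survives when the sum of the pair is only close to a projector.

**Lemma 4.4.** *In the NO case, let $R_1,R_2\succeq0$ and $R=R_1+R_2$. If $\|R-R^2\|_*\le\theta d$ with $\theta\le1/2$, then $\mathcal V(R_1,R_2)\le w+9\sqrt\theta\,d$.*

*Proof.* Let $\Pi$ be the spectral projector of $R$ for $[1/2,\infty)$. An eigenvalue $\mu$ and its rounded value $\pi\in\{0,1\}$ satisfy $(\sqrt\mu-\pi)^2\le2|\mu-\mu^2|$. Thus $\|R^{1/2}-\Pi\|\le\sqrt{2\theta d}$.

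Write $R_a=R^{1/2}T_aR^{1/2}$ with $T_a\succeq0$ and $T_1+T_2=I$. Then

$$
\|R_a-\Pi T_a\Pi\|_*\le\|R^{1/2}-\Pi\|\big(\|R^{1/2}\|+\|\Pi\|\big)\le3\sqrt{2\theta}\,d .
$$

Let $P_1$ be the positive spectral projector of $\Pi(L_1-L_2)\Pi$. Then $\mathcal V(\Pi T_1\Pi,\Pi T_2\Pi)\le\mathcal V(P_1,\Pi-P_1)\le w$. ∎

### 4.3 Two local models

The first transfer works by tensoring with a space of fixed dimension $s$. Regard a unit vector $x\in\mathbb R^s\otimes\mathbb R^d$ as an $s\times d$ matrix, and let $\rho(x)=xx^\top$. This is a positive semidefinite $s\times s$ matrix of trace one.

**Lemma 4.5.** *Fix unit vectors $e_a^j\in\mathbb R^s$, for $a\in\{1,2\}$ and $1\le j\le J$. Assume that $\langle e_1^j,e_2^j\rangle\ne0$ for each $j$, and that $e_a^1,\dots,e_a^J$ are orthonormal for each $a$. Fix a continuous function $\Phi$ on the positive semidefinite matrices of trace one, whose maximum $\lambda$ is attained exactly at the matrices $e_a^je_a^{j\top}$.*

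*Suppose that $L_1,L_2$ and a small $\beta>0$ determine a payoff $\psi(x)=\Phi(\rho(x))+\beta m(x)$ with the following properties, uniformly in the input:*

1. *$|m(x)|\le C$.*
2. *If $\|x-e_a^j\otimes y\|\le\zeta$, then $y^\top L_ay-o(1)\le m(x)\le\max_b y^\top L_by+o(1)$ as $\beta,\zeta\to0$.*

*Put $p=Jd/2$. For some fixed $\beta$, which can be taken arbitrarily small, the maximum of $\sum_{r\le p}\psi(x_r)$ over orthonormal systems is at least $p\lambda+\beta J(w+\frac34\delta_2d)$ in the YES case, and at most $p\lambda+\beta J(w+\frac14\delta_2d)$ in the NO case.*

*Proof.* In the YES case, use all vectors $e_a^j\otimes y$, with $y$ running through an orthonormal basis of $\operatorname{range}(P_a)$. These vectors are orthonormal, and property 2 gives the bound.

In the NO case, fix a small $\zeta$. By compactness there is $c>0$ such that $\Phi(\rho)>\lambda-c$ implies $e^\top\rho e\ge1-\zeta^2$ for one of the listed vectors $e$. Take $\beta\le c/C$. Columns with $\Phi(\rho(x))\le\lambda-c$ then have payoff at most $\lambda$. Assign each other column $x$ to such an $e$, and put $y=(e^\top\otimes I)x$. Then $\|x-e\otimes y\|\le\zeta$.

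Fix $j$, and let $Y_a$ collect the vectors $y$ assigned to $e_a^j$. Each $Y_a$ has spectral norm at most one. The matrix $[e_1^j\otimes Y_1,\ e_2^j\otimes Y_2]$ is within $\zeta\sqrt p$ of a matrix with orthonormal columns, so its Gram matrix is $I+O(\zeta\sqrt d)$.

The blocks of this Gram matrix are $\langle e_a^j,e_b^j\rangle Y_a^\top Y_b$, with fixed nonzero coefficients. Hence $Y=[Y_1,Y_2]$ satisfies $Y^\top Y=I+O(\zeta\sqrt d)$. It follows that $R=YY^\top$ satisfies $\|R-R^2\|_*=O(\zeta d)$.

Split $R=R_1+R_2$ by placing each $yy^\top$ according to the larger of $y^\top L_1y$ and $y^\top L_2y$. Lemma 4.4 gives $\sum_y\max_by^\top L_by\le w+O(\sqrt\zeta)d$. Sum over $j$, use property 2, and choose $\zeta$ and then $\beta$ small. ∎

In the next two propositions, $\varphi$ has a second-order expansion at a point $q_0$:

$$
\varphi(q_0+u)=\varphi(q_0)+\nu^\top u+\tfrac12u^\top\mathcal Hu+o(\|u\|^2),\qquad\nu\ne0. \tag{4}
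$$

**Proposition 4.6.** *If some $\xi$ satisfies $\nu^\top\xi=0$ and $\xi^\top\mathcal H\xi>0$, then $\varphi$ is hard.*

*Proof.* We first treat the function $a^2+b$. Let $\sigma=\operatorname{Diag}(1,-1)$ and $\sigma'=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, and set

$$
A=\sigma\otimes I,\qquad B=\sigma'\otimes I+\beta\Big(I\otimes L_++\tfrac2{\sqrt3}\,\sigma\otimes L_-\Big).
$$

The payoff $(x^\top Ax)^2+x^\top Bx$ has the form in Lemma 4.5, with $\Phi(\rho)=(\operatorname{tr}\sigma\rho)^2+\operatorname{tr}\sigma'\rho$.

The pair $(\operatorname{tr}\sigma\rho,\operatorname{tr}\sigma'\rho)$ parametrizes the unit disc, on which $\Phi$ is maximized exactly at $(\pm\sqrt3/2,1/2)$. These points correspond to $e_1=(\cos\frac\pi{12},\sin\frac\pi{12})$ and $e_2=(\sin\frac\pi{12},\cos\frac\pi{12})$, whose inner product is $1/2$. Moreover, $m$ is a bounded quadratic form with $m(e_a\otimes y)=y^\top L_ay$. Lemma 4.5 with $J=1$ gives a constant gap in the average payoff.

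Now scale $\xi$ so that $\xi^\top\mathcal H\xi=2$, and choose $\xi'$ with $\nu^\top\xi'=1$. Put $A_i=q_{0,i}I+h\xi_iA+h^2\xi_i'B$. By (4),

$$
\varphi(q(x))=\varphi(q_0)+h^2\big[(x^\top Ax)^2+x^\top Bx\big]+o(h^2),
$$

uniformly over inputs and unit vectors. A small fixed $h$ preserves a gap. ∎

This does not cover quasiconcave functions such as $\exp(-a^2-b^2)$. For those, we add two large blocks that a good solution must span, and let the remaining columns mix with them.

**Proposition 4.7.** *If some $\xi,\xi'$ satisfy $\xi^\top\mathcal H\xi>0>\xi'^\top\mathcal H\xi'$, $\xi^\top\mathcal H\xi'=0$ and $\nu^\top\xi'\ne0$, then $\varphi$ is hard.*

*Proof.* After rescaling the directions and changing their signs, (4) reads

$$
\varphi\big(q_0+h(a\xi+b\xi')\big)=\varphi(q_0)+h(\nu_1a-\nu_2b)+h^2(a^2-b^2)+o(h^2)
$$

for bounded $a,b$, where $\nu_1\ge0$ and $\nu_2>0$.

**Construction.** Take two *reservoir* blocks of size $Kd$ and one *working* block of size $d$, where $K$ is a large integer. Set $p=2Kd+d/2$ and $b_0=1+(\nu_1+1)/\nu_2$. For $0<h\le1$, define

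$$
A=\operatorname{Diag}\big(I,\,-I,\,\tfrac12L_-\big),\qquad
B=\operatorname{Diag}\Big(0,\,0,\,b_0I+\frac{\nu_1L_-/2-hL_+}{\nu_2}\Big),
$$

and $A_i=q_{0,i}I+h(\xi_iA+\xi_i'B)$. The working block of $B$ is at least $I$, and its norm is bounded independently of $h$ and $K$.

For a feasible $X$, write $a_r=x_r^\top Ax_r$ and $b_r=x_r^\top Bx_r$. Let $P_0$ and $R$ be the reservoir and working diagonal blocks of $XX^\top$, and let $\tau=\operatorname{tr}(I-P_0)$. Since $XX^\top$ is a projector of rank $p$,

$$
\operatorname{tr}R=d/2+\tau,\qquad\|R-R^2\|_*=\operatorname{tr}(P_0-P_0^2)\le\tau. \tag{5}
$$

We have

$$
\nu_1A-\nu_2B=-\nu_2b_0I+\operatorname{Diag}\big((\nu_2b_0+\nu_1)I,\ (\nu_2b_0-\nu_1)I,\ hL_+\big),
$$

and $\nu_2b_0-\nu_1\ge1$. Therefore

$$
\sum_r(\nu_1a_r-\nu_2b_r)\le-\nu_2b_0d/2-\tau+h\operatorname{tr}(L_+R), \tag{6}
$$

with equality when $\tau=0$. Define the constant

$$
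c=p\varphi(q_0)-h\nu_2b_0d/2+h^2(2Kd-d/2).
$$

**The NO case.** Let $s_r$ be the squared norm of the working part of $x_r$. Then $|a_r|\le1$ and $b_r\ge s_r$. We claim that

$$
a_r^2-b_r^2\le\max\{2a_r-1,\ -2a_r-1,\ 1-2s_r\}. \tag{7}
$$

If $|a_r|\ge1-s_r$, then $a_r^2-(2|a_r|-1)=(1-|a_r|)^2\le b_r^2$. Otherwise $a_r^2-b_r^2\le(1-s_r)^2-s_r^2=1-2s_r$. This proves (7).

Divide the columns into three classes according to a maximizing term of (7). Let $S_1,S_2,S_3$ be the working blocks of the projectors onto these classes, and put $R_a=S_a+S_3/2$ for $a=1,2$. Then $R_1+R_2=R$.

The three terms of (7) are block diagonal quadratic forms on the unit sphere. Their reservoir blocks are at most $I$, and their working blocks are $L_--I$, $-L_--I$ and $-I$. By (5),

$$
\sum_r(a_r^2-b_r^2)\le2Kd-d/2+\operatorname{tr}L_-(R_1-R_2).
$$

Together with (6), this gives

$$
\frac{pf(X)-c}{h^2}\le\mathcal V(R_1,R_2)-\frac\tau h+o(1)Kd\qquad(h\to0).
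$$

Fix a small $\theta$ and take $h\le\theta$. If $\tau\le\theta d$, then (5) and Lemma 4.4 give $\mathcal V\le w+9\sqrt\theta\,d$. If $\tau>\theta d$, then $\mathcal V-\tau/h\le d-d\le w$. In both cases,

$$
(pf(X)-c)/h^2\le w+9\sqrt\theta\,d+o(1)Kd .
$$

**The YES case.** For each vector $y$ in an orthonormal basis of $\operatorname{range}(P_a)$, take $K-1$ unused basis vectors of reservoir $a$. Rotate these $K$ vectors so that each has component $y/\sqrt K$ in the working block. Use the remaining reservoir basis vectors unchanged. This gives $p$ orthonormal columns, with $\tau=0$ and $R=P_1+P_2$.

Use the upper sign for columns from the first reservoir and the lower sign for the others. Then $a_r^2-b_r^2\ge\pm2a_r-1-b_r^2$. Here $b_r=O(1/K)$ for the $Kd/2$ rotated columns, and $b_r=0$ for the rest. Hence

$$
\sum_r(a_r^2-b_r^2)\ge2Kd-d/2+\operatorname{tr}L_-(P_1-P_2)-O(d/K).
$$

Equality in (6) now gives

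$$
(pf(X)-c)/h^2\ge w+\delta_2d-O(d/K)-o(1)Kd .
$$

Choose $K$ large, $\theta$ small, and finally $h$ small. The gap in $f$ is at least $h^2\delta_2d/(2p)$, which is a positive constant. ∎

### 4.4 The dichotomy

The two propositions combine into one pointwise test.

**Theorem 4.8.** *Suppose a continuous $\varphi$ satisfies (4) at some point. If $\mathcal H$ has a positive eigenvalue and is not a multiple of $\nu\nu^\top$, then $\varphi$ is hard.*

*Proof.* By Proposition 4.6, we may assume that $\mathcal H$ is negative semidefinite on $\nu^\perp$.

The set $\{\xi:\xi^\top\mathcal H\xi>0\}$ is open and nonempty. If $\mathcal H$ mapped it into $\mathbb R\nu$, then $\mathcal H$ would be a multiple of $\nu\nu^\top$. So it contains some $\xi$ with $\mathcal H\xi\notin\mathbb R\nu$. Choose $\xi'$ with $\xi^\top\mathcal H\xi'=0$ and $\nu^\top\xi'\ne0$.

Some vector $\xi+t\xi'$ lies in $\nu^\perp$, and therefore $\xi^\top\mathcal H\xi+t^2\xi'^\top\mathcal H\xi'\le0$. It follows that $\xi'^\top\mathcal H\xi'<0$, and Proposition 4.7 applies. ∎

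It remains to identify the functions that fail this test everywhere.

**Lemma 4.9.** *If $\varphi\in C^2(\mathbb R^k)$ satisfies the hypothesis of Theorem 4.8 at no point, then $\varphi$ is concave or a ridge function.*

*Proof.* Suppose $\varphi$ is not concave. The set $\mathcal U$ where $\nabla^2\varphi$ has a positive eigenvalue is open and nonempty. Its open subset $\mathcal U'$ where $\nabla\varphi\ne0$ is dense in it, since the Hessian vanishes on any open set where the gradient does.

On $\mathcal U'$, the Hessian is a multiple of $\nabla\varphi\nabla\varphi^\top$. The unit normal $\mathbf n=\nabla\varphi/\|\nabla\varphi\|$ therefore has derivative

$$
(I-\mathbf n\mathbf n^\top)\nabla^2\varphi/\|\nabla\varphi\|=0 .
$$

So, locally on $\mathcal U'$, $\mathbf n$ is constant and $\varphi$ depends only on $\mathbf n^\top q$.

Fix $q_0\in\mathcal U'$ and consider the hyperplane $q_0+\mathbf n(q_0)^\perp$. The subset on which $\varphi$, $\nabla\varphi$ and $\nabla^2\varphi$ take their values at $q_0$ is closed. By the local description it is also relatively open. Hence it is the whole hyperplane.

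Two such hyperplanes must be parallel. Otherwise, at a common point, the nonzero gradient would be normal to both. Thus $\overline{\mathcal U'}$ is a union of parallel hyperplanes, and $\varphi$ is constant on each.

Every component of the complement is a slab or half-space. The function $\varphi$ is concave on its closure and constant on a boundary hyperplane $\Sigma$. Write a point of the component as $q=(1-t)q_1+tq_2$, with $q_1\in\Sigma$, $q_2$ in the component, and $0<t<1$. For every $u$ parallel to $\Sigma$,

$$
\varphi(q+u)\ge(1-t)\,\varphi\big(q_1+\tfrac u{1-t}\big)+t\varphi(q_2)=(1-t)\varphi(q_1)+t\varphi(q_2).
$$

A concave function that is bounded below on an affine space is constant there. So $\varphi$ is constant on every hyperplane parallel to $\Sigma$, and is a ridge function. ∎

*Proof of Theorem 1.3.* Statements 1 and 2 follow from Theorems 3.2 and 3.3. Statement 3 follows from Lemma 4.9 and Theorem 4.8. ∎

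**Remark 4.10.** The hard instances have each $A_i$ arbitrarily close to $q_{0,i}I$, so $\varphi$ need only be defined near $q_0$. Applying the test at $(1,1)$ gives hardness, with just two matrices, for:

- partial joint diagonalization, $\varphi=a^2+b^2$;
- sums of Rayleigh quotients over orthonormal vectors, $\varphi=a/b$;
- the Gaussian common-components criterion, $\varphi=-\log a-\log b$.

## 5 Generalized canonical correlation analysis

In (GCCA), the matrices have a block structure and must come from a joint covariance. Hardness therefore needs its own construction.

**Theorem 5.1.**

1. *Problem (GCCA) is approximable for two views and any continuous $g$. It is also approximable for any fixed number of views if $g$ is affine.*
2. *With three views and equal positive weights, it is hard if $g(t)=|t|$. It is also hard if $g$ is even, convex, nonconstant on $[-\frac12,\frac12]$, and has a Lipschitz derivative. This includes the square and every Huber function.*

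*The hard instances have $M=I$ and a positive definite joint covariance.*

*Proof.* In statement 1, $\varphi$ is a ridge function, so Theorem 3.3 applies. For statement 2, normalize $c_{ij}=1/2$ and $g(0)=0$, and write a column as $x=(u,v_1,v_2)$. Both cases use Lemma 4.5 with $J=2$.

**The absolute value.** Let each view have dimension $d$, and set

$$
C_{12}=C_{13}=\tfrac12I+\sqrt2\beta L_+,\qquad C_{23}=4\beta L_- .
$$

The joint covariance is positive definite for small $\beta$. At $\beta=0$, the payoff is $\frac12(|\langle u,v_1\rangle|+|\langle u,v_2\rangle|)$, a function of $\rho(x)$. By Cauchy–Schwarz, it is maximized exactly at the vectors $e_a^\pm\otimes y$, where

$$
e_1^\pm=\tfrac12(\sqrt2,\pm1,\pm1),\qquad e_2^\pm=\tfrac12(\sqrt2,\pm1,\mp1).
$$

We have $e_a^+\perp e_a^-$ and $\langle e_1^\pm,e_2^\pm\rangle=1/2$. The function $m$ is bounded. Within distance $\zeta$ of $e_a^\pm\otimes y$, the first two correlations stay away from zero, so

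$$
m(x)=y^\top L_+y+|y^\top L_-y|+O(\zeta)=\max_by^\top L_by+O(\zeta).
$$

Lemma 4.5 applies.

**The smooth case.** Choose $t_0\in(0,\frac12)$ with $g(t_0)>0$. Then $g'(t_0)>0$. Choose unit vectors $\omega_1,\omega_2\in\mathbb R^2$ with small inner product $\eta>0$. The views have dimensions $2d,d,d$, and

$$
C_{1,a+1}=2t_0\,\omega_a\otimes\Big(I+\frac{\beta L_a}{t_0g'(t_0)}\Big)\quad(a=1,2),\qquad C_{23}=0 .
$$

The joint covariance is positive definite for small $\eta,\beta$, because $\|[C_{12},C_{13}]\|_2^2\le4t_0^2(1+\eta)(1+O(\beta))<1$.

Put $u_a=(\omega_a^\top\otimes I)u$, $\alpha_a=2|\langle u_a,v_a\rangle|$ and $\tilde g(\alpha)=g(t_0\alpha)$. At $\beta=0$, the payoff is $\Phi=\tilde g(\alpha_1)+\tilde g(\alpha_2)$. We determine its maximizers.

By symmetry, assume $\alpha_1\ge\alpha_2$, and put $r=1-\alpha_1$. Let $u^\perp$ be the component of $u$ along $\omega_1^\perp$. Since $\alpha_1\le\|u_1\|^2+\|v_1\|^2$, we have $\|u^\perp\|^2+\|v_2\|^2\le r$. Consequently,

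$$
\alpha_2\le2\|u^\perp\|\|v_2\|+2\eta\|u_1\|\|v_2\|\le r+2\eta\sqrt r .
$$

The convex function $\tilde g$ satisfies $\tilde g(\alpha)\le C\alpha^2$ and $\tilde g(1)>0$, so it is not linear. Hence $\tilde g(\alpha)<\alpha\tilde g(1)$ for $0<\alpha<1$. If $r_0$ and $\eta$ are small and $0<r\le r_0$, then

$$
\Phi\le(1-r)\tilde g(1)+C(2r^2+8\eta^2r)<\tilde g(1).
$$

For $r\ge r_0$, we have $\alpha_1+\alpha_2\le1+2\eta$. On the compact set $\{0\le\alpha_2\le\alpha_1\le1-r_0,\ \alpha_1+\alpha_2\le1\}$, the strict inequality $\Phi<\tilde g(1)$ holds. It persists when $1$ is replaced by $1+2\eta$ in the last constraint, for small $\eta$.

Thus $\Phi$ is maximized exactly when one $\alpha_a$ equals one. This happens exactly at the vectors $e_a^\pm\otimes y$, where

$$
e_1^\pm=\tfrac1{\sqrt2}(\omega_1,\pm1,0),\qquad e_2^\pm=\tfrac1{\sqrt2}(\omega_2,0,\pm1).
$$

Again $e_a^+\perp e_a^-$, and $\langle e_1^\pm,e_2^\pm\rangle=\eta/2\ne0$. Since $g'$ is Lipschitz and odd, $m$ is bounded, and $m(x)=y^\top L_ay+O(\zeta+\beta)$ within distance $\zeta$ of $e_a^\pm\otimes y$. Lemma 4.5 applies. ∎

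**Remark 5.2.** Samples with the constructed covariance can be generated efficiently. Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the same gap holds for polynomial-time stochastic algorithms in the sampling model of [10], whatever their memory.

## 6 Conclusion

Unless $\mathrm P=\mathrm{NP}$, a $C^2$ merit function admits an approximation scheme over the generalized Stiefel manifold only if it is concave or a ridge function. In the concave case, second-order stationarity already gives near-optimality when there are many columns. Ridge functions reduce to the spectrum of one matrix. All other functions have a constant approximation gap, and GCCA with the Huber function has such a gap as soon as there are three views.

The gaps obtained here are small, and the hard instances have $p$ proportional to $n$. We do not know the optimal gaps, whether the rate $p^{-1/2}$ in Theorem 3.2 is sharp, or whether the classification extends to all continuous merit functions.
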